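\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\sP}{\mathsf P}
\newcommand{\fh}{\mathfrak h}
\newcommand{\re}{\operatorname{Re}}

\title{Two frozen random attention heads are universal on long contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what self-attention can compute when its weights are drawn at random once and never trained. The model consists of two attention heads with layer normalization in dimension $d\ge3$. It has no MLP, bias or additional coordinate, and only the signed step size and the inverse temperature change with depth. For almost every pair of heads, we prove that the model approximates in mean every measurable in-context map on fully supported contexts, subject only to an unavoidable sign symmetry. In particular, it is approximately controllable on the space of probability measures. This answers, for normalized attention with adjustable temperature, a question of Agrachev and Letrouit on generic controllability in infinite dimension. The proof uses the alignment phase of Bruno, Pasqualotto and Agazzi: at low temperature each head becomes a token-wise vector field, and we show that two such fields can replace an arbitrary odd MLP.
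\end{abstract}

\section{Introduction}

A deep transformer can be viewed as a control system. Its state is the distribution of the tokens, depth plays the role of time, and the weights are the controls \cite{sander,glpr}. For contexts of unbounded length this system is known to be very expressive \cite{furuya,grr}. These constructions design the weight matrices for the task at hand, and they leave much of the work to the MLP.

In finite dimension, such design is unnecessary. By a theorem of Lobry \cite{lobry}, switching between two \emph{generic} vector fields connects any two points of a connected manifold. Agrachev and Letrouit \cite{al} extended this theorem to permutation-equivariant fields, and deduced that two generic ``generalized attention layers'' interpolate finite families of point clouds. They asked whether generic controllability persists in infinite dimension, with the control of measures as an intended application \cite[Section 1.4]{al}. They also asked whether it holds within the small family of actual softmax layers, and noted that their theorem gives interpolation but not approximation \cite[Section 2.4]{al}. Together, these points lead to the problem studied here: \emph{can two generic, frozen softmax heads control measures and approximate arbitrary functions of the context?}

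Rank computations at finitely many points cannot decide this. For example, volume-preserving flows interpolate any finite set of points, yet they cannot move the uniform measure at all. Our approach starts instead from the \emph{alignment phase} discovered by Bruno, Pasqualotto and Agazzi \cite{bpa}. They showed that on a spread-out context, as the inverse temperature diverges, attention stops depending on the context. It becomes a time-changed linear flow, which collapses the tokens onto a dominant eigenspace. We use both parts of this description. The first turns attention into a token-wise nonlinearity. The second lets one head split the other into its Taylor coefficients at the attractor, each of which becomes a separate direction of control.

\paragraph{Contributions} For almost every pair of heads we obtain the following results.
\begin{enumerate}
\item The flows of the two alignment fields approximate every odd Borel map of the sphere, in mean with respect to any probability measure (Theorem~\ref{thm:token}). This is a Lobry-type theorem in infinite dimension for exactly two vector fields.
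\item The two heads approximate every odd Borel in-context map, in mean over any law on fully supported contexts (Theorem~\ref{thm:main}). They therefore steer ensembles of measures to arbitrary targets (Corollary~\ref{cor:measures}).
\item The result transfers to $N$ tokens in the moderate interaction regime $N,\beta\to\infty$. With a fixed prefix and $\beta$ of order $\log N$, full support is not needed (Corollary~\ref{cor:N}). The result also holds at finite depth with all inverse temperatures in an arbitrarily short interval (Corollary~\ref{cor:depth}).
\end{enumerate}

\paragraph{Related works} The closest work is that of Marcotte and Bruna \cite{mb}, who use Lie-algebraic methods to prove universal interpolation by residual softmax attention for finite collections of finite sequences. We claim no novelty for finite-dimensional interpolation, whether the heads are free or frozen. Our results concern the infinite-dimensional problem: states are measures, there may be a continuum of inputs, and one schedule serves all sufficiently long contexts.

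Geshkovski, Rigollet and Ruiz-Balet \cite{grr} match finitely many measures on the sphere, using an MLP and freely chosen weights. Furuya, de Hoop and Peyr\'e \cite{furuya} approximate continuous in-context maps uniformly, using MLPs and additional coordinates. Hu et al.\ \cite{hu} prove universality without MLPs for sequences of fixed length, with designed weights and embeddings. Local controllability of projections of nonlocal continuity equations is studied in \cite{gps}.

For neural ODEs, generic fields interpolate finite ensembles \cite{as20,clt}, and specially constructed finite families give approximation \cite{as22,cai}. Interpolation does not imply approximation in general \cite{clls}.

Besides \cite{bpa}, our proofs borrow several known ideas. Renormalizing by a contraction to produce vector fields is a technique from holomorphic dynamics \cite{nakai,lr}. Generating polynomial fields from shears is in the spirit of \cite{andersen}. The passage from diffeomorphisms to measurable maps follows \cite{bg,lls}, and the scheme of quantizing, reading the context and decoding follows \cite{yun}.

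\section{Framework and notation}

Let $d\ge3$, and let $\cP$ be the set of probability measures on $\Sph$ with the distance $W_1$. Its elements are called \emph{contexts}. A \emph{head} is a pair $(V,B)$ of real $d\times d$ matrices, where $V$ is the value matrix and $B=K^\top Q$ combines keys and queries. We fix two heads $(V_1,B_1)$, $(V_2,B_2)$ and put $A_i=V_iB_i$. Write
\[
m_\mu(\xi)=\frac{\int y\,e^{\langle\xi,y\rangle}\mu(dy)}{\int e^{\langle\xi,y\rangle}\mu(dy)},\qquad \cN(x)=\frac{x}{|x|},\qquad P_xy=y-\langle x,y\rangle x .
\]
A layer with head $i$, step $\alpha$ and inverse temperature $b$ acts on a token $x$ in the context $\mu$ by
\begin{equation}\label{eq:layer}
x\mapsto\cN\big(x+\alpha V_i\,m_\mu(bB_ix)\big),\qquad |\alpha|\,\|V_i\|<1 .
\end{equation}
Its continuous-depth version, as in \cite{glpr,bpa}, is
\begin{equation}\label{eq:SA}\tag{SA}
\dot x(t)=\chi_{i,b}[\mu_t](x(t)),\qquad \chi_{i,b}[\mu](x)=P_xV_i\,m_\mu(bB_ix),
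\end{equation}
where $\mu_t$ is the image of the initial context under $x(0)\mapsto x(t)$. For fixed $b$ the field is Lipschitz in $(\mu,x)$. Hence the solution map $(\mu,x(0))\mapsto x(t)$ is defined and Lipschitz for every $t\in\R$, and it is a homeomorphism in $x(0)$. Negative times correspond to negative steps.

An \emph{in-context map} is a Borel map $F:\cP\times\Sph\to\Sph$. Following \cite{furuya}, such maps are composed by
\[
(F'\diamond F)(\mu,x)=F'\big(F(\mu,\cdot)_\#\mu,\;F(\mu,x)\big).
\]
Given a Borel probability $\sP$ on $\cP$, we measure errors by
\[
\|F-F'\|_\sP=\iint|F(\mu,x)-F'(\mu,x)|\,\mu(dx)\,\sP(d\mu).
\]

A \emph{word} is a finite list of stages, each with a duration in $\R$. A \emph{cold} stage runs \eqref{eq:SA} with one of the two heads and $b=\beta$. A \emph{warm} stage runs it with the first head and $b=1$. All cold stages share the same $\beta$. We denote by $\Phi_\beta$ the in-context map obtained by composing the stages.

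\begin{remark}\label{rem:odd}
Let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$. Every layer and every stage is \emph{odd}, meaning that $F(\check\mu,-x)=-F(\mu,x)$, and so is every composition of them. We therefore consider odd targets. This is no restriction when $\sP$ and its reflection are mutually singular. A map or vector field $Y$ on $\Sph$ is called odd if $Y(-x)=-Y(x)$.
\end{remark}

\section{Main results}

If $\mu$ has full support and $B_i$ is invertible, Laplace's method gives the alignment limit of \cite{bpa}:
\begin{equation}\label{eq:X}
\chi_{i,\beta}[\mu](x)\longrightarrow X_i(x):=\frac{P_xA_ix}{|B_ix|}\qquad\text{as }\beta\to\infty .
\end{equation}
The same weights can thus play two roles.
\begin{itemize}
\item \textbf{Cold stages} move each token independently of the others. They will act as an MLP.
\item \textbf{Warm stages} move each token by a small amount that depends on the context. They will act as measurements, which later cold stages decode.
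\end{itemize}
We need one explicit condition on the first head.

\begin{assumption}\label{ass}
The $d$ complex eigenvalues of $A_1$, listed with multiplicity, are linearly independent over $\mathbb Q$, and $V_1$ is not a multiple of the identity.
\end{assumption}

In particular $V_1$ and $B_1$ are invertible. The assumption holds almost everywhere. Indeed, for $k\in\mathbb Z^d\setminus\{0\}$, the product of $\sum_jk_ja_j$ over all orderings $(a_j)$ of the eigenvalues is a nonzero polynomial in the entries of $V_1,B_1$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and let Assumption~\ref{ass} hold. For Lebesgue almost every second head, the following is true. For every law $\sP$ concentrated on fully supported contexts, every odd in-context map $T$ and every $\epsilon>0$, there is a word such that
\[
\|\Phi_\beta-T\|_\sP<\epsilon\qquad\text{for all sufficiently large }\beta .
\]
\end{theorem}

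The exceptional set of heads does not depend on $\sP$, $T$ or $\epsilon$. If the two heads are drawn one after the other with independent Gaussian matrices $Q,K,V$, they are almost surely universal for all tasks at once.

\begin{corollary}\label{cor:measures}
Take heads as in Theorem~\ref{thm:main}. Let $\mu^1,\dots,\mu^k$ be distinct, atomless, fully supported contexts with $\mu^i\ne\check\mu^j$ for all $i,j$. For any $\nu^1,\dots,\nu^k\in\cP$ and $\epsilon>0$, there are a word and a $\beta$ such that $W_1(\Phi_\beta(\mu^j,\cdot)_\#\mu^j,\nu^j)<\epsilon$ for every $j$.
\end{corollary}

\begin{proof}
Since $\mu^j$ is atomless, some Borel map $T_j$ pushes it to $\nu^j$. Set $T(\mu^j,x)=T_j(x)$ and $T(\check\mu^j,x)=-T_j(-x)$, and let $T(\mu,x)=x$ for other $\mu$. Apply Theorem~\ref{thm:main} with $\sP$ uniform on the $\mu^j$ and accuracy $\epsilon/k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} fails for $d=2$, where flows preserve cyclic order. Some condition on the contexts is also needed. On Dirac contexts every word has the form $\Phi_\beta(\delta_x,x)=\cN(Mx)$ for a matrix $M$.
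\end{remark}

Section~\ref{sec:limit} justifies \eqref{eq:X} along a word. Sections~\ref{sec:cold} and~\ref{sec:warm} treat the two kinds of stages and complete the proof of Theorem~\ref{thm:main}. Section~\ref{sec:finite} returns to finitely many tokens and layers.

\subsection{Large $\beta$ convergence}\label{sec:limit}

Given a word, let $\Phi_\infty$ be the in-context map obtained by replacing each cold stage with the flow $e^{tX_i}$. It is defined and Lipschitz on all of $\cP\times\Sph$. We call $\mu$ \emph{$(r,\kappa)$-spread} if $\mu(\{y:|y-x|\le r\})\ge\kappa>0$ for all $x\in\Sph$. The next statement is the form of the alignment theorem of \cite{bpa} that we need. As in their proof, we propagate a lower bound on the mass along the flow.

\begin{proposition}\label{prop:align}
Let $B_1,B_2$ be invertible. For each word there is a constant $C$ such that, for all $\beta>0$ and all $(r,\kappa)$-spread $\mu$,
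\[
\sup_x|\Phi_\beta(\mu,x)-\Phi_\infty(\mu,x)|\le C\Big(r+\sqrt{\log(1/\kappa)/\beta}\Big).
\]
\end{proposition}

\begin{proof}
For $\xi\ne0$, let $\nu$ be the probability measure proportional to $e^{\langle\xi,y\rangle}\mu(dy)$. Since the relative entropy of $\nu$ with respect to $\mu$ is nonnegative,
\[
\int\langle\xi,y\rangle\,d\nu\ge\log\int e^{\langle\xi,y\rangle}d\mu\ge|\xi|(1-r^2/2)+\log\kappa .
\]
Therefore
\begin{equation}\label{eq:laplace}
|m_\mu(\xi)-\cN(\xi)|^2\le\int|y-\cN(\xi)|^2d\nu\le r^2+\frac{2\log(1/\kappa)}{|\xi|}.
\end{equation}
Parametrize the word by elapsed absolute time $s$. Let $\phi^\beta_s,\phi^\infty_s:\Sph\to\Sph$ be the token maps started from $\mu$, and set $\Delta(s)=\sup|\phi_s^\beta-\phi_s^\infty|$. The maps $\phi_s^\infty$ are surjective and $\Lambda$-Lipschitz, with $\Lambda$ depending only on the word and the heads. Hence $(\phi_s^\beta)_\#\mu$ is $(\Lambda r+\Delta(s),\kappa)$-spread.

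By \eqref{eq:laplace} and the smoothness of $X_i$, the velocities of $\phi^\beta_s(x)$ and $\phi^\infty_s(x)$ differ by at most $C(\Delta(s)+r+\sqrt{\log(1/\kappa)/\beta})$ during a cold stage. During a warm stage they differ by at most $C\Delta(s)$, because the two contexts are within $\Delta(s)$ in $W_1$. Gronwall's lemma concludes the proof.
\end{proof}

\subsection{The Cold Stages}\label{sec:cold}

Let $\cG$ be the group of diffeomorphisms generated by $e^{tX_1}$ and $e^{tX_2}$, $t\in\R$. Our main technical result is the following.

\begin{theorem}\label{thm:token}
Let $d\ge3$ and let Assumption~\ref{ass} hold. For almost every second head, the following is true. For every $\rho\in\cP$, every odd Borel map $\varphi:\Sph\to\Sph$ lies in the $L^1(\rho)$ closure of $\cG$.
\end{theorem}

\begin{proof}[Proof Sketch]
The flow of $X_1$ attracts a dense open set $\Omega$ to the dominant eigenspace of $A_1$. The attractor is either a pair of points or a circle. We construct coordinates on all of $\Omega$ in which $X_1$ is linear. When $X_2$ is conjugated by this flow, its Taylor coefficients at the attractor scale at different exponential rates, which allows us to isolate them. For almost every second head, the resulting fields generate all polynomial vector fields. This gives density on compact subsets of $\Omega$, and the flow of $X_2$ moves the mass of $\rho$ into $\Omega$. The full proof is in Appendix~\ref{app:cold}.
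\end{proof}

\subsection{The Warm Stages}\label{sec:warm}

Theorem~\ref{thm:token} lets each token store a finite amount of information in its position, and rewrite it at will. A short warm stage reveals one statistic of the context without erasing this information. Finitely many statistics determine the context to any given precision. This leads to the next result, proved in Appendix~\ref{app:warm}.

\begin{proposition}\label{prop:ideal}
Take heads as in Theorem~\ref{thm:token}. For every law $\sP$ on $\cP$, every odd in-context map $T$ and every $\epsilon>0$, there is a word with $\|\Phi_\infty-T\|_\sP<\epsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the word of Proposition~\ref{prop:ideal}. By compactness, a fully supported $\mu$ is $(r,\kappa)$-spread for every $r>0$ and some $\kappa=\kappa(\mu,r)$. Proposition~\ref{prop:align} then shows that $\Phi_\beta(\mu,\cdot)\to\Phi_\infty(\mu,\cdot)$ uniformly. Dominated convergence gives $\|\Phi_\beta-\Phi_\infty\|_\sP\to0$.
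\end{proof}

\subsection{Finitely many tokens and layers}\label{sec:finite}

In this section the heads are as in Theorem~\ref{thm:token}, $T$ is odd and $\epsilon>0$. Draw $\mu\sim\sP$, and then draw tokens $x_1,\dots,x_N$ independently from $\mu$. Let $\mu_N$ be the empirical measure of the input to the network, and define
\[
\mathcal E_N(F)=\mathbb E\Big[\frac1N\sum_{j=1}^N|F(\mu_N,x_j)-T(\mu,x_j)|\Big].
\]

\begin{corollary}\label{cor:N}
\emph{(a)} If $\sP$ is concentrated on fully supported contexts, there is a word such that $\limsup_N\mathcal E_N(\Phi_{\beta_N})<\epsilon$ for every sequence $\beta_N\to\infty$.

\emph{(b)} For arbitrary $\sP$, there are a word, a finite list of tokens and a constant $c>0$ such that, when the list is added to every input, $\limsup_N\mathcal E_N(\Phi_{\beta_N})<\epsilon$ whenever $\beta_N\ge c\log N$.
\end{corollary}

In (a) the sequence $\beta_N$ can be fixed before the task is known, so only the order and durations of the stages depend on the task. The logarithmic scaling in (b) is the one used by scalable softmax \cite{ssmax}. Finally, although the proof passes through $\beta=\infty$, the network itself need not be cold.

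\begin{corollary}\label{cor:depth}
Let $J\subset(0,\infty)$ be any interval of positive length, and let $\sP$ be concentrated on fully supported contexts. There is a finite composition $F$ of layers \eqref{eq:layer}, all with $b\in J$, such that $\lim_N\mathcal E_N(F)=\|F-T\|_\sP<\epsilon$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:finite}.

\section{Conclusions}

The alignment phase was introduced to describe how tokens collapse. We have shown that it is also a source of expressive power. On long contexts, two random heads can replace the MLP, and two scalars per layer suffice to approximate every map allowed by the sign symmetry.

The result has limits. It gives no bound on the depth, the approximation is in mean and not uniform, and steps of both signs are used. It concerns attention with layer normalization and square weight matrices, whereas the softmax question in \cite{al} is phrased without normalization. For targets that depend on the context, we also vary the temperature, although by an arbitrarily small amount. We do not know whether two heads at one fixed temperature suffice, or whether one head with variable temperature does.

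\begin{thebibliography}{99}
\bibitem{al} A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289.
\bibitem{as20} A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. \emph{SIAM J. Control Optim.}, 2020.
\bibitem{as22} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.}, 2022.
\bibitem{andersen} E. Anders\'en and L. Lempert. On the group of holomorphic automorphisms of $\C^n$. \emph{Invent. Math.}, 1992.
\bibitem{bg} Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. PDE}, 2003.
\bibitem{bpa} G. Bruno, F. Pasqualotto and A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. \emph{NeurIPS}, 2025. arXiv:2509.25040.
\bibitem{cai} Y. Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. \emph{ICML}, 2024.
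\bibitem{clls} J. Cheng, Q. Li, T. Lin and Z. Shen. Interpolation, approximation, and controllability of deep neural networks. \emph{SIAM J. Control Optim.}, 2025.
\bibitem{clt} C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2020.
\bibitem{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{furuya} T. Furuya, M. V. de Hoop and G. Peyr\'e. Transformers are universal in-context learners. \emph{ICLR}, 2025.
\bibitem{glpr} B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. \emph{Bull. Amer. Math. Soc.}, 2025.
\bibitem{grr} B. Geshkovski, P. Rigollet and D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551.
\bibitem{gps} E. Goncharova, N. Pogodaev and M. Staritsyn. Local projected controllability of nonlocal continuity equations. arXiv:2610.22550.
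\bibitem{hu} J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956.
\bibitem{lls} Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.}, 2023.
\bibitem{lobry} C. Lobry. Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs. \emph{Czechoslovak Math. J.}, 1972.
\bibitem{lr} F. Loray and J. Rebelo. Minimal, rigid foliations by curves on $\mathbb{CP}^n$. \emph{J. Eur. Math. Soc.}, 2003.
\bibitem{mb} S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
\bibitem{nakai} I. Nakai. Separatrices for non solvable dynamics on $\C,0$. \emph{Ann. Inst. Fourier}, 1994.
\bibitem{ssmax} K. M. Nakanishi. Scalable-softmax is superior for attention. arXiv:2501.19399.
\bibitem{sander} M. E. Sander, P. Ablin, M. Blondel and G. Peyr\'e. Sinkformers: transformers with doubly stochastic attention. \emph{AISTATS}, 2022.
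\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proofs for the cold stages}\label{app:cold}

We prove Theorem~\ref{thm:token} in five steps:
\begin{itemize}
\item linearize $X_1$ on its basin of attraction,
\item isolate the components of $X_2$,
\item show that the required components are generically nonzero,
\item generate all polynomial fields,
\item pass from vector fields to measurable maps.
\end{itemize}

\subsection{Linearizing the alignment flow}

Put $n=d-1\ge2$. Let $a_0,\dots,a_n$ be the eigenvalues of $A_1$, with $\re a_0$ maximal. By Assumption~\ref{ass} they are distinct. Moreover $\re a_j=\re a_0$ only if $a_j\in\{a_0,\bar a_0\}$, since otherwise $a_j+\bar a_j=a_0+\bar a_0$ is a nontrivial rational relation. We distinguish two cases.
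\begin{itemize}
\item \emph{Point case}: $a_0$ is real. We set $I=\{1,\dots,n\}$.
\item \emph{Circle case}: $a_0$ is not real. We label $a_1=\bar a_0$ and set $I=\{2,\dots,n\}$.
\end{itemize}
In both cases $\re a_j<\re a_0$ for $j\in I$.

Choose nonzero complex linear forms $w_j$ with $w_j\circ A_1=a_jw_j$, such that conjugate eigenvalues have conjugate forms. Define
\[
\Omega=\{x\in\Sph:w_0(x)\ne0\},\qquad \xi_j=w_j/w_0\quad(1\le j\le n).
\]
The $\xi_j$ are the restrictions of affine coordinates on $\mathbb{CP}^n$ to $\mathbb{RP}^n$. They are therefore even, they separate the points of $\Omega/\pm$, and their differentials form a basis of the complexified cotangent space at every point.

Split $\R^d=E_{\max}\oplus E'$ into $A_1$-invariant subspaces, where $E_{\max}$ corresponds to $\{a_0,\bar a_0\}$. Let $\Gamma=E_{\max}\cap\Sph$. Writing $x/|w_0(x)|=y+z$ identifies $\Omega$ with $\{y\in E_{\max}:|w_0(y)|=1\}\times E'$, and $\Gamma$ with $\{z=0\}$. The field $L(x)=P_xA_1x$ has flow $x\mapsto\cN(e^{tA_1}x)$. In these coordinates,
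\begin{equation}\label{eq:linear}
e^{tL}(y,z)=(e^{t\tilde A}y,e^{t\tilde A}z),\qquad \tilde A=A_1-(\re a_0)\,\mathrm{Id}.
\end{equation}
The variable $z$ contracts exponentially. The variable $y$ is fixed in the point case. In the circle case its angle $\arg w_0(y)$ rotates at constant nonzero speed.

We have $X_1=L/\omega$ with $\omega(x)=|B_1x|$. Let $\omega_0>0$ be the time average of $\omega$ along an $L$-orbit in $\Gamma$.

\begin{lemma}\label{lem:conj}
There is an odd smooth diffeomorphism $h$ of $\Omega$, preserving $\Gamma$, such that $h\circ e^{tX_1}=e^{tL/\omega_0}\circ h$.
\end{lemma}

\begin{proof}
We first solve $Lf=\omega/\omega_0-1$. On $\Gamma$ the right side is even and has zero average, so there is an even smooth solution $f_0$ on $\Gamma$ (equal to zero in the point case). Set
\[
f(y,z)=f_0(y)-\frac1{\omega_0}\int_0^\infty\big[\omega(e^{tL}(y,z))-\omega(e^{tL}(y,0))\big]dt .
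\]
By \eqref{eq:linear}, the integrand and each of its derivatives decay exponentially, locally uniformly. Thus $f$ is an even smooth solution on $\Omega$.

Let $h(x)=e^{f(x)L}x$. An orbit of $X_1$ has the form $x(t)=e^{s(t)L}x$ with $\dot s=1/\omega(x(t))$. Along it,
\[
\frac{d}{dt}\big[s(t)+f(x(t))\big]=\frac{1+Lf}{\omega}=\frac1{\omega_0},
\]
so $s(t)+f(x(t))=f(x)+t/\omega_0$. This proves the conjugacy relation.

Now put $k(x)=e^{-\omega_0f(x)X_1}x$. The conjugacy relation gives $h\circ k=\mathrm{id}$. At the time $t$ for which $s(t)=f(x)$, we have $x(t)=h(x)$ and $t=\omega_0f(h(x))$. This gives $k\circ h=\mathrm{id}$. Both maps are odd and preserve $\Gamma$.
\end{proof}

From now on we compose all coordinates with $h$. In particular we set $\zeta_j=\xi_j\circ h$, so that
\[
X_1\zeta_j=\lambda_j\zeta_j,\qquad\lambda_j=(a_j-a_0)/\omega_0 .
\]
The $\lambda_j$ are linearly independent over $\mathbb Q$. Let $\partial_1,\dots,\partial_n$ be the commuting complex vector fields dual to $d\zeta_1,\dots,d\zeta_n$. Define
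\[
R_1=\begin{cases}\C[\zeta_1]&\text{in the point case},\\ \C[\zeta_1,\zeta_1^{-1}]&\text{in the circle case},\end{cases}
\qquad R=R_1[\zeta_2,\dots,\zeta_n],\qquad \mathcal W=\bigoplus_jR\,\partial_j .
\]
The algebra $R$ is closed under conjugation. In the point case, conjugation permutes the $\zeta_j$. In the circle case, $\bar\zeta_1=\zeta_1^{-1}$, and for $j\ge2$ we have $\bar\zeta_j=\zeta_{j'}/\zeta_1$ where $a_{j'}=\bar a_j$. An odd field is $Z=\sum_jZ^j\partial_j$ with even coefficients $Z^j=Z\zeta_j$. By the Stone--Weierstrass theorem,
\begin{equation}\label{eq:SW}
\text{every continuous odd field on $\Omega$ is a locally uniform limit of elements of $\mathcal W$.}
\end{equation}

\subsection{Isolating the components}

Let $\mathfrak g$ be the real span of the pullbacks $g^*X_i$, for $g\in\cG$ and $i=1,2$. Let $\fh$ be the closure of its complex span in $C^\infty(\Omega)$, that is, for locally uniform convergence of all derivatives.

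The flow of $Y=g^*X_i$ is $g^{-1}e^{tX_i}g\in\cG$, and $\mathfrak g$ is invariant under $\cG$. Hence, for $Z\in\mathfrak g$,
\[
[Y,Z]=\lim_{t\to0}t^{-1}\big((e^{tY})^*Z-Z\big)\in\fh .
\]
By bilinearity and continuity, $\fh$ is a Lie algebra. It is invariant under $(e^{tX_1})^*$, because this flow preserves $\Omega$.

Let $Z$ be a smooth odd field on $\Omega$. Expand each $Z^j$ in a Taylor series in $z$ along $\Gamma$, or equivalently in the variables $(\zeta_i)_{i\in I}$. The coefficients are even functions on $\Gamma$. In the point case they are constants. In the circle case we expand them in their rapidly convergent Fourier series in $\zeta_1$. This associates with $Z$ a formal series of monomial fields $\zeta^\alpha\partial_j\in\mathcal W$.

We give $\zeta^\alpha\partial_j$ the \emph{weight} $\gamma=\alpha-e_j\in\mathbb Z^n$, where $(e_j)$ is the standard basis. Let $Z_\gamma$ be the sum of the terms of weight $\gamma$; there are at most $n$ of them. Then
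\[
(e^{tX_1})^*Z_\gamma=e^{t\,\gamma\cdot\lambda}Z_\gamma .
\]

\begin{lemma}\label{lem:components}
If $Z\in\fh$, then $Z_\gamma\in\fh$ for every $\gamma$.
\end{lemma}

\begin{proof}
Put $\sigma(\gamma)=\re(\gamma\cdot\lambda)=\sum_{j\in I}\gamma_j\re\lambda_j$. For $j\in I$ we have $\gamma_j\ge-1$ and $\re\lambda_j<0$. Thus, for each real $s$, the weights with $\sigma(\gamma)\ge s$ involve only finitely many tuples $(\gamma_j)_{j\in I}$. It follows that $Z_{\ge s}=\sum_{\sigma(\gamma)\ge s}Z_\gamma$ converges absolutely in $C^\infty(\Omega)$. We claim that
\begin{equation}\label{eq:remainder}
e^{-st}(e^{tX_1})^*(Z-Z_{\ge s})\to0\quad\text{in }C^\infty(\Omega)\text{ as }t\to\infty .
\end{equation}
The $j$th coefficient of $(e^{tX_1})^*Z$ is $e^{-\lambda_jt}Z^j\circ e^{tX_1}$. Let $\varrho=\min_{j\in I}|\re\lambda_j|$. By \eqref{eq:linear}, a Taylor remainder that vanishes to order $q$ at $z=0$ becomes $O(e^{-q\varrho t})$ on compact sets after composition with $e^{tX_1}$. The same holds for its derivatives, since each $z$-derivative loses at most one order of vanishing and gains a factor $e^{-\varrho t}$. For large $q$ the remainder is therefore negligible in \eqref{eq:remainder}. The finitely many other Taylor terms in $Z-Z_{\ge s}$ have $\sigma(\gamma)<s$. This proves the claim.

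We now use descending induction on the values $s$ of $\sigma$. Suppose that all components with $\sigma(\delta)>s$ lie in $\fh$. Then $Z'=Z-\sum_{\sigma(\delta)>s}Z_\delta$ lies in $\fh$. If $\sigma(\gamma)=s$, then \eqref{eq:remainder} gives
\[
\frac1\tau\int_0^\tau e^{-t\gamma\cdot\lambda}(e^{tX_1})^*Z'\,dt=\sum_{\sigma(\delta)=s}\Big(\frac1\tau\int_0^\tau e^{t(\delta-\gamma)\cdot\lambda}dt\Big)Z_\delta+o(1)
\]
as $\tau\to\infty$. For $\delta\ne\gamma$ in this sum, $(\delta-\gamma)\cdot\lambda$ is purely imaginary and nonzero. The right side thus tends to $Z_\gamma$, while the left side lies in $\fh$.
\end{proof}

\subsection{Genericity of the second head}

In the circle case we associate with $Z$ the following two functions on $\Gamma$:
\[
p(Z)=\frac{Z^1}{\zeta_1}\Big|_\Gamma,\qquad q(Z)=\Big(\zeta_1\partial_1\frac{Z^1}{\zeta_1}+\sum_{j\ge2}\partial_jZ^j\Big)\Big|_\Gamma .
\]
At a zero of $Z$, the value of $q(Z)$ is the trace of the linearization of $Z$, which does not depend on coordinates.

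\begin{lemma}\label{lem:generic}
For almost every second head, $B_2$ is invertible and $Z=X_2$ satisfies the following conditions.
\begin{enumerate}
\item[(G1)] Every monomial field of $\mathcal W$ has a nonzero coefficient in the expansion of $Z$.
\item[(G2)] In the point case, the coefficient of $\zeta_1$ in $\sum_j\partial_jZ^j$ is nonzero. In the circle case, the functions $1,p(Z),q(Z)$ are linearly independent over $\C$.
\item[(G3)] For every $x\in\Sph$, the set $\{t:e^{tZ}x\notin\Omega\}$ is countable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z=Z_{A,M}=\langle x,Mx\rangle^{-1/2}P_xAx$, with $A=V_2B_2$ and $M=B_2^\top B_2$. Where $B_2$ is invertible, $(V_2,B_2)\mapsto(A,M)$ is a submersion onto the connected set of pairs with $M$ positive definite. It suffices to prove the claims for almost every such pair. The field depends real-analytically on $(A,M)$ in every $C^k$ norm, and a nonzero real-analytic function has a null zero set.

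Let $\ell$ be a continuous linear functional on smooth odd fields on $\Sph$, and suppose $\ell(Z_{A,M})=0$ for all $(A,M)$. Take $M=\mathrm{Id}+tvv^\top$ and differentiate $k$ times at $t=0$. We obtain $\ell(\langle v,x\rangle^{2k}P_xAx)=0$ for all $v,k,A$. The functions $\langle v,x\rangle^{2k}$ span the even polynomials, which are dense in the even smooth functions on $\Sph$. Every odd field can be written as
\[
Y=\sum_{i<j}\langle Y,U_{ij}\rangle U_{ij},\qquad U_{ij}(x)=x_ie_j-x_je_i,
\]
with even coefficients. Hence $\ell=0$.

It follows that each nonzero $\ell$ is nonzero on almost every $Z_{A,M}$. The countably many functionals in (G1), and the one in the point case of (G2), are nonzero. To see this, test them on a monomial field multiplied by an even cutoff equal to one near $\Gamma$. These conditions therefore hold almost everywhere.

For (G2) in the circle case, take orthogonal $v,v'\in\Gamma$, $A=vv^\top$ and $M=\mathrm{Id}$. The field $Z=\langle v,x\rangle P_xv$ vanishes at $v$ and $v'$, where its linearizations have traces $-(d-1)$ and $1$. So $p(Z)$ vanishes at these two points, while $q(Z)$ takes different values there. Also $p(Z)\not\equiv0$, since $Z$ is tangent to $\Gamma$ and not identically zero on it. The three functions are thus independent, and their $3\times3$ determinant at some three points of $\Gamma$ is nonzero. By analyticity this determinant is nonzero for almost every $(A,M)$.

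For (G3), let $w=\re w_0\ne0$. For almost every $A$ the forms $w,wA,\dots,wA^{d-1}$ are independent. Then $t\mapsto w(e^{tA}x)$ is analytic and not identically zero, for every $x\ne0$. The orbits of $Z$ are reparametrizations of $\cN(e^{tA}x)$, and $\Sph\setminus\Omega\subset\ker w$. This gives (G3).
\end{proof}

\subsection{Generating the polynomial fields}

\begin{lemma}\label{lem:generate}
If $X_2$ satisfies \emph{(G1)} and \emph{(G2)}, then $\mathcal W\subset\fh$.
\end{lemma}

\begin{proof}
Write $Z=X_2$, $D_j=\zeta_j\partial_j$ and $D_u=\sum_ju_jD_j$ for $u\in\C^n$. A field of weight $\gamma$ has the form $\zeta^\gamma D_u$, and
\begin{equation}\label{eq:bracket}
[\zeta^\gamma D_u,\zeta^\delta D_v]=\zeta^{\gamma+\delta}\big((u\cdot\delta)D_v-(v\cdot\gamma)D_u\big).
\end{equation}
Call an integer $k$ \emph{allowed} if $\zeta_1^k\in R_1$.

\emph{Step 1: shears.} Let $j\ge2$ and $\zeta^\alpha\in R$ with $\alpha_j=0$. Then $\zeta^\alpha\partial_j$ is the only monomial field of its weight. By (G1) and Lemma~\ref{lem:components}, it lies in $\fh$. Consequently, for distinct $i,j\ge2$ and allowed $k$,
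\begin{equation}\label{eq:traceless}
\zeta_1^k(D_i-D_j)=[\zeta_1^k\zeta_i\partial_j,\zeta_j\partial_i]\in\fh .
\end{equation}
The component $Z_*=Z_{e_n-e_1}=\zeta_n\zeta_1^{-1}D_c$ also lies in $\fh$, and $c_1\ne0$ by (G1). In the point case $c=c_1e_1$. Whenever $k+1$ is allowed, \eqref{eq:bracket} gives
\[
H_k:=[\zeta_1^{k+1}\partial_n,Z_*]=\zeta_1^k\big(D_c-((k+1)c_1-c_n)D_n\big)\in\fh .
\]

\emph{Step 2: a field that changes volume.} We find an integer $l\ne0$, with $l=1$ in the point case, and a vector $u$ such that
\begin{equation}\label{eq:vertical}
\zeta_1^lD_u\in\fh,\qquad u_1=0,\qquad\textstyle\sum_ju_j\ne0 .
\end{equation}
Write $Z_{le_1}=\zeta_1^lD_v$, and define $u$ by $\zeta_1^lD_u=Z_{le_1}-(v_1/c_1)H_l$. This field lies in $\fh$, it has $u_1=0$, and
\[
\sum_ju_j=\Big(lv_1+\sum_{j\ge2}v_j\Big)-s_0v_1,\qquad s_0=\frac{c_n-c_1+\sum_{j\ge2}c_j}{c_1}.
\]
In the point case $s_0=-1$. For $l=1$ the sum equals $2v_1+\sum_{j\ge2}v_j$, which is the coefficient in (G2). In the circle case the sum is the $l$th Fourier coefficient of $q(Z)-s_0p(Z)$. This function is nonconstant by (G2), so some $l\ne0$ works. This proves \eqref{eq:vertical}.

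\emph{Step 3: weights $ke_1$.} By \eqref{eq:traceless} and \eqref{eq:vertical}, $\zeta_1^lD_n\in\fh$. Since
\[
[H_k,\zeta_1^lD_n]=lc_1\zeta_1^{k+l}D_n,
\]
we get $\zeta_1^kD_n\in\fh$ for all allowed $k$. Using \eqref{eq:traceless} and $H_k$, we obtain $\zeta_1^kD_v\in\fh$ for all allowed $k$ and all $v\in\C^n$. In the point case we also have $H_{-1}=c_1\partial_1$. In both cases, therefore, $R_1\partial_1\subset\fh$.

\emph{Step 4: all weights.} For $k\ge1$,
\[
[Z_*,\zeta_1^kD_v]=\zeta_n\zeta_1^{k-1}D_{kc_1v-(v_n-v_1)c}\in\fh.
\]
For large $k$ the map $v\mapsto kc_1v-(v_n-v_1)c$ is invertible, so $\zeta_n\zeta_1^k\partial_1\in\fh$.

For a monomial $m$ in $\zeta_2,\dots,\zeta_n$, put $\mathcal I_m=\{Y\in R_1\partial_1:mY\in\fh\}$. By Step 3 this is an ideal of the Witt algebra $R_1\partial_1$, which is simple in both the polynomial and the Laurent case. We have just seen that $\mathcal I_{\zeta_n}\ne0$, so it is the whole algebra. The same holds for $\mathcal I_{\zeta_j}$ with $1<j<n$, because $[\zeta_j\partial_n,\zeta_nY]=\zeta_jY$. Since $[\mathcal I_m,\mathcal I_{m'}]\subset\mathcal I_{mm'}$, it holds for every $m$. Thus $R\,\partial_1\subset\fh$.

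Finally, for $F\in R$ and $j\ge2$,
\[
F\partial_j=[F\partial_1,\zeta_1\partial_j]+\zeta_1(\partial_jF)\partial_1\in\fh.\qedhere
\]
\end{proof}

\subsection{From vector fields to measurable maps}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
Take a second head as in Lemma~\ref{lem:generic}. Let $\mathcal M$ be the set of Borel maps $\Sph\to\Sph$ that lie in the $L^1(\rho)$ closure of $\cG$ for every $\rho\in\cP$. It is closed under pointwise limits. It is also closed under composition. Indeed, to approximate $\varphi'\circ\varphi$, first approximate $\varphi'$ in $L^1(\varphi_\#\rho)$ by some $g'\in\cG$. Then approximate $\varphi$ in $L^1(\rho)$, and use that $g'$ is Lipschitz.

Let $Y$ be a real, smooth, odd field with compact support in $\Omega$. By \eqref{eq:SW} and Lemma~\ref{lem:generate}, after taking real parts, there are $Y_k\in\mathfrak g$ converging to $Y$ locally uniformly on $\Omega$. Gronwall's lemma, with the Lipschitz constant of $Y$, gives $e^{Y_k}\to e^Y$ pointwise on $\Omega$. By the Trotter product formula, each $e^{Y_k}$ is a uniform limit of elements of $\cG$. Hence $e^Y$ is a pointwise limit on $\Omega$ of elements of $\cG$. By conjugation, the same statement holds with $\Omega_t=e^{-tX_2}\Omega$ in place of $\Omega$.

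By (G3), every point of $\Sph$ has a symmetric open neighborhood that is contained in $\Omega_t$ for all $t$ in some open interval. Let $Y$ be a smooth odd field supported in such a neighborhood, and let $\rho\in\cP$. By (G3) and Fubini's theorem, $\rho(\Omega_t)=1$ for almost every $t$. Choosing such a $t$ in the interval shows that $e^Y$ is an $L^1(\rho)$ limit of elements of $\cG$. Thus $e^Y\in\mathcal M$.

An even partition of unity and the Trotter formula now give $e^Y\in\mathcal M$ for every smooth odd field $Y$ on $\Sph$. So $\mathcal M$ contains all compositions of such flows, and Lemma~\ref{lem:diffeo} concludes the proof.
\end{proof}

\section{Proofs for the warm stages}\label{app:warm}

Here we write $\chi=\chi_{1,1}$, $V=V_1$ and $B=B_1$. Let $\Delta_k$ be the simplex of probability vectors $\mathbf p=(p_j^+,p_j^-)_{j\le k}$. For $\mathbf y\in(\Sph)^k$, define
\[
\nu_{\mathbf p,\mathbf y}=\sum_j\big(p_j^+\delta_{y_j}+p_j^-\delta_{-y_j}\big),\qquad \mathcal R_i(\mathbf p,\mathbf y)=\chi[\nu_{\mathbf p,\mathbf y}](y_i).
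\]
We first show that a token can recover all the masses from its own velocity in a few arrangements of the atoms.

\begin{lemma}\label{lem:read}
For every $k$ and $\delta>0$ there are $\mathbf y^1,\dots,\mathbf y^m$ and $\eta>0$ such that, for all $i$ and all $\mathbf p,\mathbf p'\in\Delta_k$,
\[
\max_{l\le m}|\mathcal R_i(\mathbf p,\mathbf y^l)-\mathcal R_i(\mathbf p',\mathbf y^l)|\le2\eta\quad\Longrightarrow\quad\|\mathbf p-\mathbf p'\|_1<\delta .
\]
\end{lemma}

\begin{proof}
The set of pairs with $\|\mathbf p-\mathbf p'\|_1\ge\delta$ is compact, and $\mathcal R_i$ is continuous. It therefore suffices to prove that the function $\mathcal R_i(\mathbf p,\cdot)$ determines $\mathbf p$.

Since $V$ is not scalar, there is $x\in\Sph$ with $P_xVx\ne0$. Put $t=\langle Bx,x\rangle$ and $p^\pm=\sum_jp_j^\pm$. If all $y_j$ equal $x$, then
\[
\mathcal R_i=\frac{p^+e^t-p^-e^{-t}}{p^+e^t+p^-e^{-t}}\,P_xVx .
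\]
As $p^++p^-=1$, this determines $p^+$ and $p^-$.

Next fix $j\ne i$, let $y_j=y$ vary, and keep the other points at $x$. With $s=\langle Bx,y\rangle$, the softmax denominator has the form $N(s)=c+p_j^+e^s+p_j^-e^{-s}$, where $c$ does not depend on $y$. Since $d\ge3$, there is a unit vector $v$ orthogonal to $x$ and $Vx$. Then
\[
\langle v,\mathcal R_i\rangle=\frac{N'(s)}{N(s)}\,\langle V^\top v,y\rangle .
\]
The last factor is nonzero on a dense set of $y$. Hence $N'/N$ is determined on $[-|Bx|,|Bx|]$. The value $N(t)=p^+e^t+p^-e^{-t}$ is already known, so $N$ is determined on this interval, and so are $p_j^\pm$. The remaining masses $p_i^\pm$ follow by subtraction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
Let $\mathcal C$ be the $\|\cdot\|_\sP$ closure of the maps $\Phi_\infty$ over all words. It contains the identity, and it has two stability properties.
\begin{enumerate}
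\item[(i)] If $F\in\mathcal C$ and $\varphi:\Sph\to\Sph$ is odd and Borel, then $\varphi\circ F\in\mathcal C$. Indeed, $g\circ F\in\mathcal C$ for each $g\in\cG$ because $g$ is Lipschitz. Now apply Theorem~\ref{thm:token}, with $\rho$ the law of $F(\mu,x)$ under $\mu(dx)\sP(d\mu)$.
\item[(ii)] If $F\in\mathcal C$ and $\Psi$ is a warm stage, then $\Psi\diamond F\in\mathcal C$. Indeed, $\|\Psi\diamond F-\Psi\diamond F'\|_\sP\le2\operatorname{Lip}(\Psi)\|F-F'\|_\sP$.
\end{enumerate}

\emph{Quantization.} Fix $\delta>0$. Partition $\Sph$ into nonempty Borel cells $\pm C_1,\dots,\pm C_k$ of diameter at most $\delta$. Define the sign $\varsigma(x)\in\{\pm1\}$ and the index $i(x)$ by $x\in\varsigma(x)C_{i(x)}$. Set
\[
\mathbf p(\mu,x)=\big(\mu(\varsigma(x)C_j),\;\mu(-\varsigma(x)C_j)\big)_{j\le k}\in\Delta_k .
\]
Take $\mathbf y^1,\dots,\mathbf y^m$ and $\eta$ from Lemma~\ref{lem:read}. Let $\mathcal Q$ be a finite $\eta/2$-net of the ball of radius $\|V\|$ in $\R^d$. Consider the finite state spaces
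\[
\Sigma_l=\{\pm1\}\times\{1,\dots,k\}\times\mathcal Q^l .
\]
Negation on $\Sigma_l$ flips the first entry only. Oddness of maps to or from $\Sigma_l$ refers to this operation.

\emph{Reading the context.} We construct Borel maps $s_l:\cP\times\Sph\to\Sigma_l$, for $0\le l\le m$, such that:
\begin{enumerate}
\item[(a)] $s_l(\mu,x)=(\varsigma(x),i(x),r_1,\dots,r_l)$, where $|r_j-\mathcal R_{i(x)}(\mathbf p(\mu,x),\mathbf y^j)|\le\eta$ for $j\le l$;
\item[(b)] $\psi\circ s_l\in\mathcal C$ for every odd $\psi:\Sigma_l\to\Sph$.
\end{enumerate}
For $l=0$ this follows from (i). Suppose $s_l$ is given, and write $\mathbf y=\mathbf y^{l+1}$. For small $\varrho>0$, choose an odd injection $\psi:\Sigma_l\to\Sph$ that sends each state $(\varsigma,i,r)$ to a point within $\varrho$ of $\varsigma y_i$. Put $F=\psi\circ s_l$.

Choose $0<\tau\le\varrho$ such that $2\tau\|V\|$ is smaller than every distance between distinct points of $\psi(\Sigma_l)$. Let $F'$ be $F$ followed by a warm stage of duration $\tau$. Then $F'\in\mathcal C$ by (ii), and $|F'-F|\le\tau\|V\|$. The context $F(\mu,\cdot)_\#\mu$ is within $\varrho$ in $W_1$ of $\sum_j(\mu(C_j)\delta_{y_j}+\mu(-C_j)\delta_{-y_j})$. Since $\chi$ is Lipschitz and odd,
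\[
\varsigma(x)\,\frac{F'(\mu,x)-F(\mu,x)}{\tau}=\mathcal R_{i(x)}(\mathbf p(\mu,x),\mathbf y)+O(\varrho),
\]
with a constant depending only on the first head. We fix $\varrho$ so that this error is at most $\eta/2$.

Define an odd Borel decoder $\mathcal D:\Sph\to\Sigma_{l+1}$ as follows. If $z$ is within $\tau\|V\|$ of $\psi(s)$ for some $s=(\varsigma,i,r)$, this $s$ is unique. In that case $\mathcal D(z)$ is obtained by appending to $s$ the point of $\mathcal Q$ nearest to $\varsigma(z-\psi(s))/\tau$, with ties broken in a fixed order. For other $z$, let $\mathcal D(z)$ have first entry $\varsigma(z)$ and fixed remaining entries. Then $s_{l+1}=\mathcal D\circ F'$ satisfies (a), and it satisfies (b) by (i).

\emph{Output.} There is a continuous odd $\tilde T:\cP\times\Sph\to\R^d$ with $\|\tilde T-T\|_\sP<\epsilon/4$. To obtain it, approximate $T$ by a continuous function in $L^1$ of the symmetrization of $\mu(dx)\sP(d\mu)$, and take the odd part. This choice does not depend on $\delta$.

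Pick points $x_j^0\in C_j$ and put $\mathbf x^0=(x_j^0)_j$. For each $(i,r)\in\{1,\dots,k\}\times\mathcal Q^m$, choose $\hat{\mathbf p}\in\Delta_k$ such that $|r_l-\mathcal R_i(\hat{\mathbf p},\mathbf y^l)|\le\eta$ for all $l$. If no such vector exists, choose $\hat{\mathbf p}$ arbitrarily. Define the odd map
\[
\psi(\varsigma,i,r)=\varsigma\,\cN\big(\tilde T(\nu_{\hat{\mathbf p},\mathbf x^0},x_i^0)\big),
\]
where $\cN(0)$ is a fixed unit vector.

For the state $s_m(\mu,x)$, property (a) and Lemma~\ref{lem:read} give $\|\hat{\mathbf p}-\mathbf p(\mu,x)\|_1<\delta$. Hence $\nu_{\hat{\mathbf p},\mathbf x^0}$ is within $2\delta$ of $\mu$ if $\varsigma=1$, and within $2\delta$ of $\check\mu$ if $\varsigma=-1$. Also $|x_i^0-\varsigma x|\le\delta$. Since $\tilde T$ is odd and uniformly continuous, for small $\delta$ we have
\[
|\varsigma\,\tilde T(\nu_{\hat{\mathbf p},\mathbf x^0},x_i^0)-\tilde T(\mu,x)|\le\epsilon/4\qquad\text{for all }(\mu,x).
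\]
For any vector $v$ and unit vector $u$ we have $|\cN(v)-u|\le2|v-u|$. Therefore $\|\psi\circ s_m-T\|_\sP<\epsilon$. By (b), $\psi\circ s_m\in\mathcal C$, which proves the proposition.
\end{proof}

\section{Proofs for finitely many tokens and layers}\label{app:finite}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
Take the word of Proposition~\ref{prop:ideal}. With or without a fixed prefix, $\mu_N\to\mu$ almost surely. By exchangeability and dominated convergence,
\begin{equation}\label{eq:EN}
\mathcal E_N(F)\to\|F-T\|_\sP\quad\text{for every continuous in-context map }F.
\end{equation}
This applies to $\Phi_\infty$, so it remains to compare $\Phi_{\beta_N}$ with $\Phi_\infty$.

For (a), fix $r>0$ and apply the law of large numbers to the balls of radius $r/2$ around the points of a finite $r/2$-net. Almost surely, $\mu_N$ is eventually $(r,\kappa)$-spread, with $\kappa$ independent of $N$. Proposition~\ref{prop:align} gives $\limsup_N\sup_x|\Phi_{\beta_N}(\mu_N,x)-\Phi_\infty(\mu_N,x)|\le Cr$. Let $r\to0$ and use dominated convergence.

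For (b), let the prefix be an $r$-net with $N_0$ points. Then $\mu_N$ is always $(r,1/(N+N_0))$-spread. The same upper limit is now at most $C(r+c^{-1/2})$. Choose $r$ small and $c$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Fix a word and a finite $\beta$ from Theorem~\ref{thm:main}. Its stages are Lipschitz. By \eqref{eq:EN}, it therefore suffices to approximate each stage uniformly on $\cP\times\Sph$ by layers with $b\in J$. Consider a stage with field $\chi_{i,b_0}$ and duration $t$.

For complex $b$ with $|\operatorname{Im}b|<1/\|B_i\|$,
\[
\re\int e^{b\langle B_ix,y\rangle}\mu(dy)\ge e^{-|\re b|\,\|B_i\|}\cos1>0 .
\]
Thus $b\mapsto\chi_{i,b}$ is holomorphic on this strip, with values in $C(\cP\times\Sph;\C^d)$. A continuous linear functional that vanishes on $\chi_{i,b}$ for all $b\in J$ must then vanish on $\chi_{i,b_0}$. By the Hahn--Banach theorem, for each $\delta>0$ there are finitely many $b_j\in J$ and $c_j\in\R$ with
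\[
\Big\|\chi_{i,b_0}-\sum_jc_j\chi_{i,b_j}\Big\|_\infty\le\delta .
\]
For small $|\tau|$, compose the layers \eqref{eq:layer} with parameters $(\alpha,b)=(\tau c_j,b_j)$. This block differs from $x+\tau\chi_{i,b_0}[\mu](x)$ by at most $|\tau|\delta+C_\delta\tau^2$, uniformly in $(\mu,x)$. Repeat it $k$ times with $\tau=t/k$. The discrete Gronwall lemma, with the Lipschitz constant of $\chi_{i,b_0}$, bounds the distance to the stage by $C(\delta+C_\delta/k)$, where $C$ does not depend on $\delta$ or $k$. Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\section{A useful lemma}

The following is an odd version of a known approximation result \cite{bg,lls}. We include a proof because we need it for arbitrary measures.

\begin{lemma}\label{lem:diffeo}
Let $d\ge3$ and $\rho\in\cP$. Every odd Borel map $\varphi:\Sph\to\Sph$ is an $L^1(\rho)$ limit of compositions of flows of smooth odd vector fields.
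\end{lemma}

\begin{proof}
Replacing $\rho$ by $(\rho+\check\rho)/2$, we may assume that it is symmetric. Choose an open hemisphere $\mathbb H$ whose boundary is $\rho$-null, and fix $\epsilon>0$. Almost every point is a Lebesgue point of $\varphi$ with respect to $\rho$. Moreover, a family of closed balls containing arbitrarily small balls centered at each point of a set has a disjoint subfamily covering $\rho$-almost all of that set. Both facts are theorems of Besicovitch \cite[Chapter 1]{eg}. Hence there are disjoint closed caps $O_1,\dots,O_k\subset\mathbb H$, with centers $x_j$, such that
\[
\rho\Big(\mathbb H\setminus\bigcup_jO_j\Big)\le\epsilon,\qquad\int_{O_j}|\varphi-\varphi(x_j)|\,d\rho\le\epsilon\rho(O_j).
\]
Choose $y_j\in\Sph$ within $\epsilon$ of $\varphi(x_j)$, with $y_i\ne\pm y_j$ for $i\ne j$.

Consider the set of $k$-tuples with no two entries equal or opposite. It is obtained from $(\Sph)^k$ by removing finitely many closed submanifolds of codimension $d-1\ge2$, so it is connected. The group generated by odd flows has open orbits on this set, since bump fields move the entries independently. It therefore acts transitively, and some element $g$ of the group satisfies $g(x_j)=y_j$ for all $j$.

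Take a smooth odd field whose flow contracts each $O_j$ to $x_j$. Let $f$ be its flow at a time so large that $|g\circ f-y_j|\le\epsilon$ on every $O_j$. By symmetry, $\int|g\circ f-\varphi|\,d\rho\le3\epsilon+4\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
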